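# The Minimax Power of Autocorrelation Tests When the Variance May Depend on the Past

Claude

*Autonomous unpublished manuscript*

Before clustering heteroscedastic curves, Serban tests their errors for lag-one autocorrelation, using residuals standardized by a smooth estimate of the variance. We determine how well any test can do when the variance need not be smooth and may depend on the past. The innovations are conditionally Gaussian, and the mean is an unknown Sobolev function of order greater than 1/2. The standard deviations lie between $1/b_n$ and $b_n$, where $b_n\to\infty$ and $b_n=n^{o(1)}$. Against autoregression coefficients between $h/\sqrt n$ and $1/2$, the asymptotic minimax power at level $\alpha$ is $\Phi(h\sqrt{I_*}-\Phi^{-1}(1-\alpha))$. Here $I_*=2\exp(2E_0-1)$, and $E_0$ is the lowest eigenvalue of $-d^2/dx^2+\log|x|$. We prove that $0.24<I_*<0.256$, so about four times as many observations are needed as under constant variance. One test attains the bound without knowing the smoothness of the mean. When the variances are irregular but nonrandom, we show that some loss remains: the constant is at most $133/144$.

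Key words and phrases: heteroscedastic regression, test for autocorrelation, minimax power, Fisher information, normal scale mixture, logarithmic potential.

## 1 Introduction

Our objective is to find how much power against autocorrelation can be guaranteed when almost nothing is known about the variance. The question comes from Serban [16], whose clustering method allows unknown mean and variance functions but needs uncorrelated errors. Section 6 of that paper checks this requirement with a permutation Durbin-Watson test on standardized residuals. Its power is studied by simulation, under an autoregression with heteroscedastic innovations. We keep that alternative and the Sobolev class for the mean. We drop the requirement that the variance be consistently estimable, which is doubtful for economic series such as those analyzed there.

With constant variance, the best asymptotic power against the coefficient $h/\sqrt n$ is $\Phi(h-q_\alpha)$, where $q_\alpha=\Phi^{-1}(1-\alpha)$. We say that a test with power $\Phi(h\sqrt J-q_\alpha)$ has efficiency $J$. Xu and Phillips (2008) showed that an unknown nonrandom variance function costs nothing in estimating an autoregression, provided that it is piecewise smooth. Kuersteiner (2002) studied efficiency within a class of instrumental variable estimators under stationary conditional heteroscedasticity. Dalla, Giraitis and Phillips (2022) and Romano and Tirlea (2022) gave studentized tests that keep their level under broad forms of heterogeneity or dependence. Tests based on signs keep their level whatever the variances are; see Dufour, Hallin and Mizera (1998).

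By comparison, we optimize over all tests and take the worst case over all variance processes in a slowly growing range. We obtain the exact minimax efficiency $I_*$, which to our knowledge has not been determined before. The sign test does not attain it: its worst-case efficiency is below $0.179$, even when the mean is known.

The argument has three steps. First, we pass to ratios of consecutive errors, as Hurwicz (1950) did. This gives a location problem of the kind solved by Huber (1964), with a constraint on the geometric mean. Second, we show that the least informative density under this constraint is a scale mixture of normals, so that heteroscedasticity alone can produce it. Finally, we build a test from the score of this density, with two recursive corrections that stabilize its variance and remove the effect of the unknown mean.

## 2 Model

We consider one curve, observed as
$$
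Y_j=s(j/n)+\epsilon_j,\qquad \epsilon_j=\rho\,\epsilon_{j-1}+\sigma_je_j,\qquad j=1,\dots,n, \tag{1}
$$
with $\epsilon_0=0$. For some filtration $(\mathcal F_j)$, the scale $\sigma_j$ is $\mathcal F_{j-1}$-measurable, while $e_j$ is $\mathcal F_j$-measurable, standard normal and independent of $\mathcal F_{j-1}$. Thus $\sigma_j$ may depend on time, on past observations and on unobserved variables. The only restriction is
$$
1/b_n\le\sigma_j\le b_n,\qquad\text{where } b_n\to\infty\ \text{ and }\ \log b_n=o(\log n). \tag{2}
$$
The sequence $b_n$ is given and may grow arbitrarily slowly. Some restriction on the range is necessary. If $\sigma_j=B^j$, the Kullback-Leibler divergence of the law with $\rho=0$ from the law with $\rho=h/\sqrt n$ is at most $h^2/(2B^2)$, which is arbitrarily small.

The mean belongs to the Sobolev class
$$
\Big\{s=\sum_{l\ge1}\theta_l\phi_l:\ \sum_{l\ge1}l^{2\beta}\theta_l^2\le c^2\Big\},
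$$
where $(\phi_l)$ is the cosine or the cosine-sine basis on $[0,1]$. The constants $\beta>1/2$ and $c>0$ are fixed and unknown.

For a possibly randomized test $T$ and for $h>0$, define the size and the guaranteed power by
$$
\alpha_n(T)=\sup_{\rho=0}\mathbb E\,T,\qquad \pi_n(T,h)=\inf_{h/\sqrt n\le\rho\le1/2}\mathbb E\,T .
$$
Both extrema also run over all means in the Sobolev class and all variance processes satisfying (2). We fix $\alpha\in(0,1)$.

## 3 Transformation

Suppose for the moment that $s$ is known. Given the past, the ratio $X_j=\epsilon_j/\epsilon_{j-1}$ is normal with mean $\rho$ and unknown variance. The ratios cannot all be widely dispersed, because their logarithms telescope:
$$
\sum_{j=2}^n\log|X_j|=\log|\epsilon_n/\epsilon_1|=o_P(n).
$$
This suggests minimizing the Fisher information $I(f)=\int f'^2/f$ among densities with geometric mean one. In scale-free form, let
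$$
I_*=\inf_f\ I(f)\exp\Big(2\int f(x)\log|x|\,dx\Big), \tag{3}
$$
where $f$ ranges over densities with finite Fisher information for which $f\log|x|$ is integrable.

Model (1) can only generate scale mixtures of normals. Restricting a minimum information problem to mixtures is a separate problem in general (Bickel and Collins, 1983). Our first result shows that here the restriction costs nothing.

**Theorem 1** *Let $E_0$ be the lowest eigenvalue of $-d^2/dx^2+\log|x|$ on $L_2(\mathbb R)$.*

1. *We have $I_*=2\exp(2E_0-1)$. The infimum in (3) is attained by a positive even density $f_*$ with $\int f_*\log|x|=0$.*

2. *The density $f_*$ is a scale mixture of centered normal densities.*

3. *The score $\psi=-f_*'/f_*$ is odd, increasing and locally absolutely continuous. It satisfies*
$$
2\psi'(x)-\psi(x)^2=I_*(1-\log x^2),\qquad x\neq0, \tag{4}
$$
*and $0<\psi(1)\min(x,1)\le\psi(x)\le C\log(2+x)$ for $x>0$.*

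4. *We have $0.24<I_*<0.256$.*

All proofs are in the Appendix. Part 2 uses the Trotter product formula, in the way that Brascamp and Lieb (1976) used it to prove log-concavity of ground states.

When (4) is summed over the ratios, its right side telescopes to $nI_*+o_P(n)$. This ties the slope of $\sum\psi(X_j)$ to its sum of squares, whatever the variance process is.

## 4 Lower Bound

The next result limits every test, including tests that are told the mean.

**Theorem 2** *Assume (1) and (2). If $\limsup\alpha_n(T_n)\le\alpha$, then for every $h>0$*
$$
\limsup_{n\to\infty}\pi_n(T_n,h)\le\Phi\big(h\sqrt{I_*}-q_\alpha\big).
$$
*The bound also holds when $s=0$ is known.*

The least favorable processes are truncated versions of $\sigma_j=\tau_j|\epsilon_{j-1}|$, where the $\tau_j$ are independent draws from the mixing law of $f_*$. They resemble the double autoregression of Ling (2004), with an additional hidden factor.

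Most of the loss is due to the dependence on the past. If the $\sigma_j$ were observed, the information at $\rho=0$ would be $\sum\epsilon_{j-1}^2/\sigma_j^2$. By the inequality of arithmetic and geometric means, this is at least $n(\tfrac12\exp(-\gamma)-o_P(1))$, where $\gamma$ is Euler's constant. The number $\tfrac12\exp(-\gamma)\approx0.281$ is the value of the functional in (3) at a normal density. The hidden factor lowers it to $I_*$.

## 5 A Minimax Test for Autocorrelation

The statistic $\sum\psi(X_j)$ needs two corrections. Its sum of squares can react to its current value, so studentizing at the end need not give a normal limit. We therefore use predictable weights that make the sum of squares nearly deterministic. The same goal underlies the stopping rule of Lai and Siegmund (1983) and the weights of Hadad et al. (2021). In addition, an error in the estimated mean has a first-order effect when the variance depends on past signs. We cancel that effect by shifting the denominators.

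Put
$$
L=b_n\log n,\qquad m=\exp\sqrt{\log n\,\log L},\qquad k=\lceil m^4\sqrt n\,\rceil .
$$
Every fixed power of $L$ is $o(m)$, and $m=n^{o(1)}$. For $j>k$, define the residuals
$$
r_j=Y_j-\hat s_j,\qquad \hat s_j=\frac1k\sum_{i=1}^kY_{j-i}.
$$
We smooth the score slightly, by setting
$$
F(y,z)=\frac m2\int_{y-1/m}^{y+1/m}\psi(u/z)\,du,\qquad G(y,z)=\frac{\partial F}{\partial y}(y,z).
$$
Given a shift $a_j$, let
$$
x_j=r_j-a_j,\qquad z_j=\operatorname{sign}(x_j)\sqrt{x_j^2+m^{-2}},
$$
with $\operatorname{sign}(0)=1$. Start from $a_{k+1}=a_{k+2}=0$ and $w_{k+2}=1$. For $j=k+2,\dots,n$, compute $F_j=F(r_j,z_{j-1})$ and $G_j=G(r_j,z_{j-1})$, and update
$$
a_{j+1}=a_j+\frac{w_jG_j}{m^3},\qquad w_{j+1}=\frac{w_j+I_*/m^3}{1+w_jF_j^2/m^3}. \tag{5}
$$
Finally, let
$$
S=\sum_{j=k+2}^nw_jF_j,\qquad Q=\sum_{j=k+2}^nr_{j-1}r_j .
$$
The test $T_n^*$ rejects when $S>q_\alpha\sqrt{nI_*}$ or $Q>n^{3/4}$. The statistic $Q$ serves only to detect distant alternatives. The test does not depend on $\beta$, $c$ or $h$.

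**Theorem 3** *Assume (1) and (2). For every $\beta>1/2$, $c>0$ and $h>0$,*
$$
\alpha_n(T_n^*)\to\alpha\qquad\text{and}\qquad\pi_n(T_n^*,h)\to\Phi\big(h\sqrt{I_*}-q_\alpha\big).
$$

By Theorems 2 and 3, the minimax efficiency is exactly $I_*$, and the unknown mean has no asymptotic cost. The sample size needed for a given local power is multiplied by $1/I_*$, which lies between $3.9$ and $4.2$.

## 6 Comparison with the Sign Test

When $s=0$ is known, the sign test rejects if $\sum_{j=2}^n\operatorname{sign}(Y_{j-1}Y_j)>q_\alpha\sqrt n$. Its null distribution is the same for all variance processes, which makes it the natural competitor.

**Proposition 1** *Assume (1) and (2), with $s=0$. The smallest power of the sign test at $\rho=h/\sqrt n$ has upper limit at most $\Phi(h\sqrt{J_0}-q_\alpha)$, where $J_0=\exp(-\gamma)/\pi<0.179$.*

Since $I_*/J_0>4/3$, the sign test needs over a third more observations than $T_n^*$ to give the same asymptotic guarantee.

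## 7 Nonrandom Variances

In Serban's model the variances are nonrandom, and one might expect no loss in that case. If they are known, the information at $\rho=0$ is $\sum\sigma_{j-1}^2/\sigma_j^2$, which is at least $n(1-o(1))$ under (2). If they vary slowly, they can be estimated. If they are drawn independently from one law, the efficiency is the variance of the errors times their Fisher information, which is at least one (compare Hallin, 1994). The next result shows that variation on an intermediate time scale does force a loss.

**Theorem 4** *Let $s=0$, and restrict the definitions of $\alpha_n$ and $\pi_n$ to nonrandom sequences $(\sigma_j)$ satisfying (2). If $\limsup\alpha_n(T_n)\le\alpha$, then for every $h>0$*
$$
\limsup_{n\to\infty}\pi_n(T_n,h)\le\Phi\big(h\sqrt{133/144}-q_\alpha\big).
$$
*Sequences that are constant on consecutive blocks of six observations suffice for this bound.*

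## 8 Discussion

Smoothness of the variance can be removed from the test for autocorrelation without changing the detection rate $n^{-1/2}$, for every Sobolev order $\beta>1/2$. It cannot be removed without changing the constant. When the variance may depend on the past, the best constant is $I_*$.

Our results are asymptotic and concern a one-sided test at lag one. The tuning constants in Section 5 were chosen to simplify the proof and are not meant for short series. For nonrandom variances we have not found the exact efficiency: Theorems 3 and 4 only place it between $I_*$ and $133/144$.

## Appendix

**Proof of Theorem 1:** *Part 1.* Consider the quadratic form
$$
\mathcal E(u)=\int u'^2+\int u^2\log|x| .
$$
The negative part of the second integral is at most $2\|u\|_\infty^2\le2\|u\|_2\|u'\|_2$, and $\log|x|\to\infty$ at infinity. Hence the form is closed and bounded below, and its operator has compact resolvent.

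If $u$ minimizes $\mathcal E$ on the unit sphere, so does $|u|$. A minimizer is $C^1$ and solves $u''=(\log|x|-E_0)u$, an equation with a locally integrable coefficient. A nonnegative solution with a zero must therefore vanish identically. It follows that $E_0$ is simple, with a positive even unit eigenfunction $u_0$.

For a unit vector $u\geq 0$, put $A=\int u'^2=I(u^2)/4$ and $V=\int u^2\log|x|$. Dilating the density $u^2$ by a factor $a$ changes the form to $A/a^2+V+\log a$. This is smallest at $a^2=2A$, where it equals
$$
\tfrac12+\tfrac12\log\big(\tfrac12 I(u^2)\exp(2V)\big).
$$
Minimizing over $u$ gives $I_*=2\exp(2E_0-1)$, attained at $u_0^2$, and shows that $\int u_0'^2=1/2$. Set $a=\exp(E_0-1/2)$ and $f_*(x)=a\,u_0(ax)^2$. Then $\int f_*\log|x|=0$ and $I(f_*)=I_*=2a^2$.

*Part 2.* Let $\mathcal C$ be the cone of functions in $L_2$ of the form $\int\exp(-vx^2)\,\nu(dv)$, where $\nu$ is a positive measure on $(0,\infty)$.

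This cone is closed. An $L_2$-convergent sequence in $\mathcal C$ has a subsequence that converges almost everywhere. Its members are convex functions of $x^2$, so it converges at every $x\ne0$. The limit is a Laplace transform in $x^2$, by the extended continuity theorem (Feller, 1971, Section XIII.1). Square integrability excludes an atom at $v=0$.

For $\eta>0$, let $V_\eta(x)=\frac12\log(x^2+\eta^2)$ and $H_\eta=-d^2/dx^2+V_\eta$. As in Part 1, $H_\eta$ has a simple lowest eigenvalue $E_\eta$ with a positive unit eigenfunction $u_\eta$. For $t>0$,
$$
\exp(-tV_\eta(x))=\frac1{\Gamma(t/2)}\int_0^\infty v^{t/2-1}\exp(-v\eta^2)\exp(-vx^2)\,dv .
$$
Multiplication by this bounded function preserves $\mathcal C$. So does the heat semigroup, which maps centered Gaussian functions to centered Gaussian functions.

The potential $V_\eta$ is smooth and bounded below, so the Trotter product formula applies (Reed and Simon, Theorems VIII.31 and X.28). It expresses $\exp(-tH_\eta)$ as a strong limit of alternating products of these two operations. Hence $\exp(-tH_\eta)$ preserves $\mathcal C$. Applying $\exp(-t(H_\eta-E_\eta))$ to $\exp(-x^2)$ and letting $t\to\infty$ shows that $u_\eta\in\mathcal C$.

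As $\eta\to0$, dominated convergence gives
$$
E_0\le\mathcal E(u_\eta)\le E_\eta\le\int u_0'^2+\int V_\eta u_0^2\longrightarrow E_0 .
$$
Since $E_0$ is simple and isolated and $u_\eta>0$, we get $u_\eta\to u_0$ in $L_2$. Thus $u_0\in\mathcal C$. A product of two mixtures of centered Gaussian functions is again such a mixture, which proves the claim for $f_*$.

*Part 3.* We have $\psi(x)=-2a\,u_0'(ax)/u_0(ax)$, which is odd and locally absolutely continuous. The eigenvalue equation gives
$$
2\psi'(x)-\psi(x)^2=4a^2(E_0-\log|ax|),
$$
which is (4).

Write $f_*(x)=\int\exp(-vx^2)\nu(dv)$. For $x>0$, the ratio $\psi(x)/(2x)$ is the mean of $v$ under the law proportional to $\exp(-vx^2)\nu(dv)$. It is therefore positive and nonincreasing.

Differentiating (4) gives $\psi''=\psi\psi'-I_*/x$, so $(f_*\psi')'<0$ on $(0,\infty)$. If $\psi'(x_0)\le0$ for some $x_0>0$, then $\psi'<0$ and $\psi''<0$ beyond $x_0$. This would make $\psi$ eventually negative, so $\psi$ is increasing.

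The lower bound on $\psi$ follows from these two monotonicity properties. For $x\ge1$ we have $\psi'(x)\le\psi(x)/x\le\psi(1)$. Then (4) gives $\psi(x)^2\le2\psi(1)+2I_*\log x$, which implies the upper bound.

*Part 4.* For the density proportional to $\exp(-|x|^{3/2})$, the functional in (3) equals
$$
\frac{9\,\Gamma(4/3)}{4\,\Gamma(2/3)}\exp\Big(\frac{4\,\Gamma'(2/3)}{3\,\Gamma(2/3)}\Big)=0.2558\ldots
$$

For the lower bound, let $g(x)=2\kappa x\log(1+1/|x|)$ with $\kappa=2.413$. For $x>0$, write $p=x/(1+x)=\exp(-y)$ and
$$
A(y)=1-\frac{\log(1-p)}p=2+\sum_{i\ge1}\frac{\exp(-iy)}{i+1}.
$$
Direct calculation gives
$$
2g'-g^2+4\kappa(1+\log x)=4\kappa p\Big(A(y)-\kappa\frac{(y/2)^2}{\sinh^2(y/2)}\Big). \tag{6}
$$
Moreover,
$$
A(y)\frac{\sinh^2(y/2)}{(y/2)^2}\ge A(y)\Big(1+\frac{y^2}{12}\Big)\ge A(y)+\frac{y^2}6 .
$$
The last function has second derivative at least $1/3$. At $y=1$ its value exceeds $2.4134$, and its slope is less than $0.002$ in absolute value. Its minimum therefore exceeds $\kappa$, so (6) is nonnegative.

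Let $f$ be the dilation of $f_*$ with $\int f\log|x|=-3/2$. Expanding $\int(f'/f+g)^2f\ge0$ and integrating by parts yields
$$
I_*\exp(3)=I(f)\ge\int(2g'-g^2)f\ge2\kappa .
$$
Hence $I_*\ge4.826\exp(-3)>0.24$. This ends the proof of Theorem 1.

We use the following standard consequence of the Neyman-Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15).

**Lemma 1** *Suppose that $\log(dP_n'/dP_n)$ converges in law under $P_n$ to $N(-h^2J/2,\,h^2J)$. If $\limsup\mathbb E_{P_n}T_n\le\alpha$, then $\limsup\mathbb E_{P_n'}T_n\le\Phi(h\sqrt J-q_\alpha)$.*

**Proof of Theorem 2:** Fix $\varepsilon>0$. We first find a random variable $\tau$, with values in a compact subset of $(0,\infty)$, such that the density $f$ of $X=\tau\xi$ satisfies
$$
\mathbb E\log|X|<0,\qquad I(f)\le I_*+\varepsilon . \tag{7}
$$
Here $\xi$ is standard normal and independent of $\tau$.

Start from the mixing variable $\tau$ of $f_*$, for which $\log\tau$ is integrable. Replace $\tau^2$ by $\tau^2+\eta^2$. This is a convolution, so it does not increase the Fisher information. The change in $\mathbb E\log\tau$ vanishes as $\eta\to0$.

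Next, condition on $\tau\le M$, and call the resulting density $f_M$. If $\varphi_\tau$ is the $N(0,\tau^2)$ density, the Cauchy-Schwarz inequality gives
$$
f_M'^2/f_M\le\mathbb E\big[\varphi_\tau'^2/\varphi_\tau\big]\big/\,\mathbb P(\tau\le M). \tag{8}
$$
The numerator has integral $\mathbb E\tau^{-2}\le\eta^{-2}$. By dominated convergence, the changes in the information and in $\mathbb E\log\tau$ vanish as $M\to\infty$. A rescaling by a factor close to one now gives (7).

Let $\tau_j$ be independent copies of $\tau$, independent of the $e_j$. Let $\mathcal F_j$ be generated by $e_1,\dots,e_j$ and $\tau_1,\dots,\tau_{j+1}$. For $B>1$, set
$$
s=0,\qquad\sigma_j=\tau_j\chi(Y_{j-1}),\qquad\chi(y)=\min\{\max(|y|,1),B\}.
$$
Condition (2) holds for large $n$. The observations form a Markov chain with transition density $\chi(y)^{-1}f((y'-\rho y)/\chi(y))$.

Assume now that $\rho=0$. The variables $X_j=Y_j/\chi(Y_{j-1})$ are independent with density $f$. Put $v_j=Y_j/\chi(Y_j)$. Then
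$$
v_j^2\le1+X_j^2\,\mathbf 1\{|Y_j|>B\}. \tag{9}
$$
The transition density is at least $f(y')/B$, so the chain is uniformly ergodic. Hence $n^{-1}\sum v_j^2$ converges in probability to a constant $\bar v$.

By (7), there is $\theta>0$ with $\omega=\mathbb E|X|^\theta<1$. From $\mathbb E|Y_j|^\theta\le\omega(1+\mathbb E|Y_{j-1}|^\theta)$ we get $\mathbb P(|Y_j|>B)\le B^{-\theta}/(1-\omega)$. By (9) and the Cauchy-Schwarz inequality, we can fix $B$ so large that $\bar v\le1+\varepsilon$.

Let $\psi_f=-f'/f$. Since $\tau$ has compact support in $(0,\infty)$, the first three derivatives of $\log f$ are bounded by polynomials. The log-likelihood ratio for $\rho=h/\sqrt n$ is therefore
$$
\sum_j\log\frac{f(X_j-\rho v_{j-1})}{f(X_j)}=\frac h{\sqrt n}\sum_jv_{j-1}\psi_f(X_j)-\frac{h^2}{2n}\sum_jv_{j-1}^2\psi_f'(X_j)+o_P(1). \tag{10}
$$
We have $\mathbb E\psi_f(X)=0$ and $\mathbb E\psi_f^2(X)=\mathbb E\psi_f'(X)=I(f)$. All moments of the summands are bounded uniformly in $j$. By the martingale central limit theorem, Lemma 1 applies with
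$$
J=\bar v\,I(f)\le(1+\varepsilon)(I_*+\varepsilon).
$$
Letting $\varepsilon\to0$ ends the proof.

**Proof of Theorem 3:** The Sobolev classes are nested, so we may assume $1/2<\beta<1$. It suffices to work along an arbitrary sequence of models with $0\le\rho\le1/2$.

We write $A\lesssim B$ when $|A|\le L^CB$ for large $n$, where $C$ does not depend on the model. We write $A=O_P^*(B)$ when $A=O_P(L^CB)$. Recall that $L^C/m\to0$ for every $C$. Let $\mathbb E_{j-1}$ denote expectation given $\mathcal F_{j-1}$. Unmarked sums run over $k+2\le j\le n$.

Put $s_j=s(j/n)$, $\delta_j=\hat s_j-s_j$ and $d_j=\delta_j-\rho\delta_{j-1}$. Then
$$
r_j=\mu_j+\sigma_je_j,\qquad\mu_j=\rho\epsilon_{j-1}-\delta_j=\rho r_{j-1}-d_j . \tag{11}
$$
The variables $\mu_j$, $a_j$, $w_j$ and $z_{j-1}$ are $\mathcal F_{j-1}$-measurable.

Call an index $j>k$ *large* if $|r_j|\ge1/b_n$. Given the past, this has probability at least $\mathbb P(|e_j|\ge1)>0.3$. Let $\ell=\lceil\log^2n\rceil$. Let $\Omega$ be the event that $\max_j|e_j|\le\log n$ and that every $\ell$ consecutive indices in $\{k+1,\dots,n\}$ include a large one. A union bound gives $\mathbb P(\Omega)\to1$. On $\Omega$, the variables $\epsilon_j,Y_j,r_j,\delta_j,\mu_j$ are bounded in absolute value by $R=C_0L$, for a constant $C_0$.

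We need two lemmas. The first controls the estimated mean.

**Lemma 2** *We have $\mathbb E\sum_{j>k}\delta_j^2\lesssim\sqrt n/m^4$. On $\Omega$, we also have $\sum|\delta_j-\delta_{j-1}|\lesssim\sqrt n/m^4$.*

Proof of Lemma 2: In either basis, $s(t)=\sum_{l\in\mathbb Z}\vartheta_l\exp(\mathrm i\pi lt)$ with $\sum_l(1+|l|)^{2\beta}|\vartheta_l|^2\le C$. On the grid, the coefficients are $\tilde\vartheta_l=\sum_p\vartheta_{l+2np}$ for $-n<l\le n$. Because $2\beta>1$, the sums $\sum_p|l/(l+2np)|^{2\beta}$ are bounded uniformly for $0<|l|\le n$. The Cauchy-Schwarz inequality then gives $\sum_l|l|^{2\beta}|\tilde\vartheta_l|^2\le C$. By the discrete Parseval identity and $|1-\exp(\mathrm ix)|\le2|x|^\beta$,
$$
\sum_{j=i+1}^n(s_j-s_{j-i})^2\le Cn(i/n)^{2\beta},\qquad i\geq 1. \tag{12}
$$

The variables $\sigma_je_j$ are orthogonal and $\rho\le1/2$. So an average of $k$ consecutive errors has second moment at most $4b_n^2/k$. Together with (12), this gives
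$$
\mathbb E\sum_{j>k}\delta_j^2\le Cnb_n^2/k+Cn(k/n)^{2\beta}.
$$
On $\Omega$ we have $|\hat s_j-\hat s_{j-1}|\le2R/k$. Also, (12) with $i=1$ gives $\sum|s_j-s_{j-1}|\le Cn^{1-\beta}$. Both claims follow, since $\beta>1/2$ and $m=n^{o(1)}$.

The second lemma shows that the recursions are stable. Since $|z_j|\ge1/m$, Theorem 1 gives
$$
|F(y,z_j)|\le C(\log n+|y|),\qquad|G(y,z_j)|\le Cm(\log n+|y|). \tag{13}
$$
Since $\psi$ is increasing, $G(y,z)$ has the sign of $z$. We also record that the weight update in (5) is equivalent to
$$
m^3(w_{j+1}-w_j)=I_*-w_jw_{j+1}F_j^2 . \tag{14}
$$

**Lemma 3** *There is a nonrandom $W\lesssim1$ such that, on $\Omega$ and for large $n$, $|a_j|\le R+2$ and $0<w_j\le W$ for all $j\le n+1$. Consequently $a_{j+1}-a_j\lesssim m^{-2}$ and $w_{j+1}-w_j\lesssim m^{-3}$.*

Proof of Lemma 3: Set
$$
\zeta=\Big(\frac{\psi(1)}{2b_n(2R+3)}\Big)^2,\qquad W=2+\sqrt{2\ell I_*/\zeta}.
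$$
Suppose that both bounds hold up to index $j$. By (13), all increments of $a$ up to $a_{j+1}-a_j$ are at most one in absolute value.

If $a_{j+1}>R+2$, then $a_{j-1}>R$. Hence $z_{j-1}<0$ and $a_{j+1}\le a_j\le R+2$, a contradiction. The case $a_{j+1}<-R-2$ is symmetric.

The weight increases by at most $I_*/m^3$ in any step. It is therefore at most $2$ up to the first large index in the recursion. At a large index $i\le j$ we have $|z_{i-1}|\le2R+3$ and $|r_i|-1/m\ge1/(2b_n)$, so $F_i^2\ge\zeta$ by Theorem 1. Let $i$ be the last such index. Then $j+1-i\le\ell$. Since $w/(1+w\zeta/m^3)$ increases with $w$,
$$
w_{j+1}\le\frac W{1+W\zeta/m^3}+\frac{\ell I_*}{m^3}\le W-\frac{W^2\zeta}{2m^3}+\frac{\ell I_*}{m^3}\le W .
$$
This completes the induction. The bounds on the increments follow from (5), (13) and (14), which ends the proof of Lemma 3.

We now analyze $S$, assuming first that $0\le\rho\le m^{-2}$. By (11) and Lemma 2,
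$$
\sum\mu_j^2=O_P^*\big((n\rho+\sqrt n)/m^2\big). \tag{15}
$$
Let $\iota_j$ be the indicator of the event $\{|\mu_j|\le R,\ |a_j|\le R+2,\ w_j\le W\}$. It is $\mathcal F_{j-1}$-measurable, and it equals one on $\Omega$.

*Step 1: the martingale part.* With $\varphi$ the standard normal density, define
$$
M_j(t)=\int F(t+\sigma_ju,z_{j-1})\varphi(u)\,du .
$$
This function is odd. Differentiating the normal density and using (2) and (13) gives $M_j'(t)\lesssim1$ and $M_j''(t)\lesssim1$ for $|t|\le R$. Moreover, $\mathbb E_{j-1}F_j=M_j(\mu_j)$ and $\mathbb E_{j-1}G_j=M_j'(\mu_j)$. Since $M_j(0)=0$ and the sign of $G_j$ is known at time $j-1$,
$$
\iota_j\,\mathbb E_{j-1}(F_j-\mu_jG_j)\lesssim\mu_j^2,\qquad\iota_j\,\mathbb E_{j-1}|G_j|\lesssim1 . \tag{16}
$$

Consider the martingale differences
$$
D_j=\iota_jw_j\big\{F_j-\mu_jG_j-\mathbb E_{j-1}(F_j-\mu_jG_j)\big\}.
$$
By (13), $\mathbb ED_j^4\lesssim m^4$, so $\mathbb E\max_jD_j^2=o(n)$. Summing (14) and using Lemma 3 gives $\sum w_j^2F_j^2=nI_*+o(n)$ on $\Omega$. Also on $\Omega$,
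$$
\sum(D_j-w_jF_j)^2\lesssim m^2\sum\mu_j^2,
$$
so the left side is $o_P(n)$ by (15). Thus $\sum D_j^2=nI_*+o_P(n)$.

A martingale difference array has a standard normal limit if its sum of squares tends to one in probability and its largest square tends to zero in mean (Hall and Heyde, 1980, Theorem 3.2). Hence
$$
Z_n=\sum D_j\big/\sqrt{nI_*}\ \Longrightarrow\ N(0,1).
$$
By (11), (15) and (16),
$$
S=\sum D_j+\rho H-\sum d_jw_jG_j+o_P(\sqrt n+n\rho),\qquad H=\sum w_jr_{j-1}G_j . \tag{17}
$$

*Step 2: the effect of the mean.* By (5), $w_jG_j=m^3(a_{j+1}-a_j)$. Summation by parts and Lemmas 2 and 3 give, on $\Omega$,
$$
\sum d_jw_jG_j\lesssim m^3\big(1+\sqrt n/m^4\big).
$$
This term of (17) is therefore $o_P(\sqrt n)$.

*Step 3: the slope.* We show that
$$
H\ge nI_*-o_P(n). \tag{18}
$$
Write $r_{j-1}=z_{j-1}+(x_{j-1}-z_{j-1})+a_{j-1}$. Since $|x_{j-1}-z_{j-1}|\le1/m$, the middle term contributes $O_P^*(n/m)$ to $H$, by (16).

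Let $\Delta_j=a_{j+1}-a_j$. On $\Omega$, the last term contributes
$$
m^3\sum a_{j-1}\Delta_j=m^3\Big(\tfrac12a_{n+1}^2-\tfrac12\sum\Delta_j^2-\sum\Delta_{j-1}\Delta_j\Big)\lesssim m^3+n/m .
$$
Both contributions are $o_P(n)$.

For the first term, let $\lambda(y)=\log(y^2+m^{-2})$, so that $\log z_j^2=\lambda(x_j)$. The quantity $zG(y,z)$ is the average of $\psi'(u/z)$ over $|u-y|\le1/m$. Average (4) over this interval, and apply Jensen's inequality to the square and to the logarithm. This gives
$$
2z_{j-1}G_j\ge(F_j^2+I_*)+I_*\{\lambda(x_{j-1})-\lambda(x_j)\}+I_*\{\lambda(x_j)-\lambda(r_j)\}. \tag{19}
$$
We multiply by $w_j$ and sum the three parts in turn.

From (14) and $1-1/x\le\log x$ we get
$$
w_jF_j^2\ge I_*/w_{j+1}-m^3\log(w_{j+1}/w_j).
$$
Since $w+1/w\ge2$, it follows that on $\Omega$
$$
\sum w_j(F_j^2+I_*)\ge2I_*(n-k-2)-m^3\log W=2nI_*-o(n).
$$

On $\Omega$ we have $\lambda(x_j)\lesssim1$. Summation by parts and Lemma 3 give
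$$
\sum w_j\{\lambda(x_{j-1})-\lambda(x_j)\}\lesssim1+n/m^3,
$$
so the second part is $o(n)$.

For the third part, put $\Lambda_j(t)=\int\lambda(t+\sigma_ju)\varphi(u)\,du$. Because $\lambda(y)$ increases with $|y|$, the even function $\Lambda_j$ is smallest at zero. As for $M_j$, we have $\Lambda_j''(t)\lesssim1$ for $|t|\le R$. When $\iota_j=1$, therefore,
$$
\mathbb E_{j-1}\{\lambda(x_j)-\lambda(r_j)\}=\Lambda_j(\mu_j-a_j)-\Lambda_j(\mu_j)\ge\Lambda_j(0)-\Lambda_j(\mu_j)\ge-L^C\mu_j^2 .
$$
The terms $\iota_jw_j\{\lambda(x_j)-\lambda(r_j)\}$ have second moments $\lesssim1$. So their sum differs from the sum of their conditional means by $O_P^*(\sqrt n)$. By (15), the third part is at least $-o_P(n)$. This proves (18).

*Step 4: size and power.* If $\rho=0$, then $S/\sqrt{nI_*}=Z_n+o_P(1)$. If $h/\sqrt n\le\rho\le m^{-2}$, then (17) and (18) give
$$
S/\sqrt{nI_*}\ge Z_n+\rho\sqrt{nI_*}\,(1-o_P(1))-o_P(1)\ge Z_n+h\sqrt{I_*}-o_P(1).
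$$

It remains to consider $Q$. For all $0\le\rho\le1/2$, (11) gives
$$
Q=\rho\sum r_{j-1}^2-\sum d_jr_{j-1}+\sum r_{j-1}\sigma_je_j .
$$
The second sum is $O_P^*(n^{3/4}/m^2)$, by Lemma 2 and the Cauchy-Schwarz inequality. The third is a martingale of size $O_P^*(\sqrt n)$. So $\mathbb P(Q>n^{3/4})\to0$ when $\rho=0$.

On $\Omega$ we have $\sum r_{j-1}^2\ge n/(2\ell b_n^2)$ for large $n$. So $\mathbb P(Q>n^{3/4})\to1$ when $\rho>m^{-2}$.

Thus the size tends to $\alpha$, and the lower limit of the guaranteed power is at least $\Phi(h\sqrt{I_*}-q_\alpha)$. Theorem 2 supplies the matching upper limit. This ends the proof of Theorem 3.

**Proof of Proposition 1:** Use the Markov chain from the proof of Theorem 2, with a constant $\tau$ such that $\tau^2<2\exp(\gamma)$. Since $\mathbb E\log\xi^2=-\gamma-\log2$, we have $\mathbb E\log|X|<0$. So (10) holds, and $\bar v\le1+\varepsilon$ for large $B$.

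Under the null hypothesis, the normalized sign statistic is $n^{-1/2}\sum_j\operatorname{sign}(v_{j-1})\operatorname{sign}(X_j)$. It is asymptotically normal jointly with (10), with covariance at most
$$
h\sqrt{\bar v}\;\mathbb E|\psi_f(X)|=h\sqrt{2\bar v/(\pi\tau^2)} .
$$
By Le Cam's third lemma, this covariance is its limiting mean under the alternative. Now let $\varepsilon\to0$ and $\tau^2\to2\exp(\gamma)$.

**Proof of Theorem 4:** We put a prior on nonrandom sequences. Let $\sigma_j$ be constant on blocks of six. The block values are independent, with $8/\sigma^2\sim\chi_8^2$ conditioned on $1/M\le\sigma\le M$. Condition (2) holds for large $n$. The mixed null law inherits the bound on the size, and the guaranteed power is at most the power under the mixed alternative.

Let $p_M$ be the density of a block of six innovations. Put $U_i=(Y_{6i+1},\dots,Y_{6i+6})$ and $V_i=(Y_{6i},\dots,Y_{6i+5})$. The map from observations to innovations has Jacobian one. So the log-likelihood ratio at $\rho=h/\sqrt n$ is
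$$
\sum_i\{\log p_M(U_i-\rho V_i)-\log p_M(U_i)\}+o_P(1),
$$
where the remainder accounts for the first block and for a possibly incomplete last block.

Under the null hypothesis, the summands are stationary and 1-dependent. The first three derivatives of $\log p_M$ are bounded by polynomials, so we may expand to second order in $\rho$.

The first-order coefficient is $\sum_jY_{j-1}\Psi_j$, where $\Psi_j$ is minus the partial derivative of $\log p_M$ in the coordinate $Y_j$ of its block. The variable $\Psi_j$ equals $Y_j$ times a function of the absolute values. The signs of the $Y_j$ are independent, symmetric and independent of the absolute values. Hence the terms $Y_{j-1}\Psi_j$ are centered and orthogonal.

Let $J_M$ be the average of $\mathbb E[Y_{j-1}^2\Psi_j^2]$ over a block. The information identity for the conditional density of $U_i$ given $Y_{6i}$ shows that the second derivative in $\rho$ of a summand has mean $-6J_M$. By the central limit theorem and the law of large numbers for 1-dependent sequences, Lemma 1 applies with $J=J_M$.

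We now let $M\to\infty$. The analogue of (8) gives dominated convergence, because $\mathbb E\sigma^2$ and $\mathbb E\sigma^{-2}$ are finite. So $J_M$ tends to its value for the unconditioned prior.

For that prior, the block density is proportional to $(8+|u|^2)^{-7}$, and $\Psi_l=14u_l/(8+|u|^2)$. The vector $(u_1^2,\dots,u_6^2,8)/(8+|u|^2)$ is Dirichlet with parameters $(\frac12,\dots,\frac12,4)$. Hence
$$
\mathbb E[u_1^2\Psi_2^2]=196\cdot\frac{1/4}{7\cdot8}=\frac78,\qquad\mathbb E\Psi_1^2=\frac{196}8\cdot\frac2{7\cdot8}=\frac78,\qquad\mathbb Eu_1^2=\frac43 .
$$
Five of every six consecutive pairs lie within a block, and the sixth joins two independent blocks. Therefore
$$
\lim_{M\to\infty}J_M=\frac16\Big(5\cdot\frac78+\frac43\cdot\frac78\Big)=\frac{133}{144},
$$
which proves Theorem 4.

## References

[1] Bickel, P.J., Collins, J.R. (1983), "Minimizing Fisher information over mixtures of distributions", *Sankhyā A*, 45, 1-19.

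[2] Brascamp, H.J., Lieb, E.H. (1976), "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *J. of Functional Analysis*, 22, 366-389.

[3] Dalla, V., Giraitis, L., Phillips, P.C.B. (2022), "Robust tests for white noise and cross-correlation", *Econometric Theory*, 38, 913-941.

[4] Dufour, J.-M., Hallin, M., Mizera, I. (1998), "Generalized runs tests for heteroscedastic time series", *J. of Nonparametric Statistics*, 9, 39-86.

[5] Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, NY.

[6] Hadad, V., Hirshberg, D.A., Zhan, R., Wager, S., Athey, S. (2021), "Confidence intervals for policy evaluation in adaptive experiments", *Proceedings of the National Academy of Sciences*, 118.

[7] Hall, P., Heyde, C.C. (1980), *Martingale Limit Theory and Its Application*, Academic Press, NY.

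[8] Hallin, M. (1994), "On the Pitman non-admissibility of correlogram-based methods", *J. of Time Series Analysis*, 15, 607-611.

[9] Huber, P.J. (1964), "Robust estimation of a location parameter", *Annals of Mathematical Statistics*, 35, 73-101.

[10] Hurwicz, L. (1950), "Least-squares bias in time series", in *Statistical Inference in Dynamic Economic Models*, T.C. Koopmans, ed., Wiley, NY.

[11] Kuersteiner, G.M. (2002), "Efficient IV estimation for autoregressive models with conditional heteroskedasticity", *Econometric Theory*, 18, 547-583.

[12] Lai, T.L., Siegmund, D. (1983), "Fixed accuracy estimation of an autoregressive parameter", *Annals of Statistics*, 11, 478-485.

[13] Ling, S. (2004), "Estimation and testing stationarity for double-autoregressive models", *J. of the Royal Statistical Society B*, 66, 63-78.

[14] Reed, M., Simon, B. (1972, 1975), *Methods of Modern Mathematical Physics*, Vols. I and II, Academic Press, NY.

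[15] Romano, J.P., Tirlea, M.A. (2022), "Permutation testing for dependence in time series", *J. of Time Series Analysis*, 43; arXiv:2009.03170.

[16] Serban, N., "Clustering curves in the presence of heteroscedastic errors", manuscript, Georgia Institute of Technology.

[17] van der Vaart, A.W. (1998), *Asymptotic Statistics*, Cambridge University Press.

[18] Xu, K.-L., Phillips, P.C.B. (2008), "Adaptive estimation of autoregressive models with time-varying variances", *J. of Econometrics*, 142, 265-280.
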